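\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Lap}{\triangle}
\newcommand{\Hk}{\mathcal H}
\newcommand{\Hp}{\mathcal H'}
\newcommand{\Lk}{\mathcal L}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle_k}
\newcommand{\ipL}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Fredholm Backstepping without Plant Eigenvalues\\
for the Linearized Navier--Stokes 2D Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Krstic's rapid stabilization theorem (arXiv:2609.19331) for
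linearized Poiseuille flow in a periodic 2-D channel. At any Reynolds number, static
feedback through the two velocity components of one wall yields any prescribed decay
rate, for initial fields compatible with the normal feedback, and an invertible
Fredholm transformation carries each actuated nonzero wavenumber to a shifted Stokes
system. We keep the normal feedback law, the band, the state space and the target of
that theorem; the kernel PDE is, as there, a formal transcription. The original proof
splits the Jordan chains of the Orr--Sommerfeld operator in two stages and constructs a
Riesz basis of eigenvectors for the resulting plant. Ours needs no spectral analysis of
the plant. The columns of the inverse transformation come from initial value problems,
one Volterra estimate places them near the Stokes basis, and the Hautus condition gives
invertibility by linear algebra on a finite-dimensional cokernel. The second
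pre-feedback stage and the nonresonance condition on the shift both disappear.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Problem}

Plane Poiseuille flow loses linear stability at large Reynolds number, and restoring
stability from the wall is a standard test of PDE control. Vazquez and Krstic
\cite{VK07} did so by Volterra backstepping, with both velocity components of one wall
as inputs, and \cite{VTC08} put damping in the target. Barbu \cite{Barbu07} and Munteanu
\cite{Munteanu11} act instead on the finitely many unstable modes.

Krstic \cite{K26} recently brought Fredholm backstepping, the method of Coron and L\"u
\cite{CL15}, to this flow. In his design the normal wall velocity is a small weighted
average of the state. The tangential wall velocity then makes each actuated nonzero
wavenumber similar to the Stokes operator shifted left by $q$. The main result,
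\cite[Theorem~1]{K26}, assumes nothing about the Orr--Sommerfeld spectrum.

Most of its proof is nevertheless about that spectrum. The transformation is estimated
in an eigenbasis of the plant, so the plant must first be given one. This takes two
stages of pre-feedback, a secular determinant, Puiseux expansions at every Jordan chain,
localization of the high eigenvalues and asymptotics of the input coefficients. The
later designs for convection \cite{KL26} and for the Cahn--Hilliard--Navier--Stokes
channel \cite{KM26} use pole placement on a low spectral block as their pre-feedback.
They still rest on a spectral decomposition of the plant, and \cite{KM26} imports the
channel's spectral estimates from \cite{K26}.

This paper proves \cite[Theorem~1]{K26} in the eigenbasis of the \emph{target}, which is
orthonormal and elementary. No result of \cite{K26} is assumed.

\subsection{Contributions}

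\begin{enumerate}
\item \emph{The transformation by shooting.} Each column of the inverse transformation
is an explicit combination of two solutions of an initial value problem at the lower
wall. Variation of constants shows that the $n$th column is within $O(1/n)$ of the $n$th
Stokes eigenfunction in $C^1$. This one estimate gives both the Fredholm property and
the boundedness of the gain.
\item \emph{Invertibility from controllability alone.} For the normal feedback
considered here, the column map is invertible exactly when the Hautus condition holds
for the tangential input. Multiple eigenvalues, Jordan chains and coincidences between
plant and target eigenvalues need no treatment, and every shift $q$ is allowed.
\item \emph{One good parameter is enough.} A countability argument produces one normal
feedback satisfying the Hautus condition. The analytic Fredholm theorem extends this to
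all gain shapes outside a discrete set and all sufficiently small nonzero strengths.
\end{enumerate}

Several ingredients are borrowed. From \cite{K26} come the design, the state space and
the definition of the transformation by its columns. So do four smaller devices, which
we reprove: the parity splitting of the Stokes modes, the moment argument for
exponential weights, the codimension count for the closed-loop domain, and the energy
estimate off the band. Using one input to gain controllability from another is Heymann's
idea \cite{Heymann68}. Proving a Fredholm transformation invertible by finding an
eigenvector in a finite-dimensional kernel or cokernel is established practice
\cite{CL15,CHO16,GLM,HL26}; our version needs neither an eigenbasis nor an adjoint of
the plant. A Fredholm-index argument also appears in \cite{KM26}, and \cite{KL26} gets
invertibility at generic values of a parameter, which there displaces target poles. The
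Volterra estimate is of the kind familiar from Sturm--Liouville theory \cite{PT87}.

\subsection{The proof as a finite-dimensional control reader would see it}

Let $\dot x=Ax+bu$ be a single-input system in $\mathbb C^N$. The Hautus test
\cite{Hautus69} says that it is controllable if and only if, for every $z$, the
solutions $(x,u)$ of $(z-A)x=bu$ form a line. Pick distinct poles $\mu_1,\dots,\mu_N$
and a nonzero point $(\psi_n,\gamma_n)$ on the line of each. The $\psi_n$ are then a
basis, by the classical nonsingularity theorem for the Sylvester equation
\cite{Luenberger65,dSB81}, and $F\psi_n=\gamma_n$ defines the feedback that places the
poles. At no point is $A$ diagonalized.

We follow this recipe in the channel. The matrix $[\psi_1\cdots\psi_N]$ is square; its
infinite counterpart has to be shown Fredholm of index zero. Table~\ref{tab:map} sets
the resulting proof beside the original one.

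\begin{table}[ht]
\centering\small
\caption{The two proofs, step by step.}\label{tab:map}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.19\textwidth}
>{\raggedright\arraybackslash}p{0.37\textwidth}
>{\raggedright\arraybackslash}p{0.35\textwidth}}
\hline
\textbf{Step}&\textbf{In \cite{K26}}&\textbf{Here}\\
\hline
Pre-feedback&Two stages; multiplicity counting; splitting of Jordan chains&One stage;
countability and analyticity (Proposition~\ref{prop:one}, Section~\ref{sec:generic})\\
Columns near the Stokes basis&Riesz bases of the plant and the pre-compensated plant;
spectral gaps; input coefficients&One Volterra estimate (Lemma~\ref{lem:shoot})\\
Invertibility&Infinite products and Liouville's theorem, for nonresonant $q$&A linear
map on the cokernel, for every $q$ (Theorem~\ref{thm:inv})\\
Pressure&$H^3$ estimate with its dependence on $k$&Poincar\'e's inequality
(Lemma~\ref{lem:high})\\
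\hline
\end{tabular}
\end{table}

\section{Channel model and its two wall inputs}\label{sec:model}

Let $\Omega_L=(\mathbb R/L\mathbb Z)\times(0,1)$ and $\nu=1/Re$. The Navier--Stokes
equations linearized about the profile $4y(1-y)$ are
\begin{equation}\label{eq:NS}
\begin{aligned}
u_t&=\nu(u_{xx}+u_{yy})+4y(y-1)u_x+4(2y-1)V-p_x,\\
V_t&=\nu(V_{xx}+V_{yy})+4y(y-1)V_x-p_y,\qquad u_x+V_y=0,
\end{aligned}
\end{equation}
with $(u,V)=(0,0)$ at $y=0$ and $(u,V)=(U_c,V_c)$ at $y=1$. Fourier modes are
$V(k,y)=\int_0^LVe^{-2\pi ikx}\dd x$, $k\in\mathbb Z/L$. A prime on a function means
$\partial_y$. For $k\ne0$ put
\begin{gather*}
\kappa=2\pi|k|,\qquad a(y)=8\pi ki\,y(y-1),\qquad b=-16\pi ki,\\
\Lap=\partial_y^2-\kappa^2,\qquad \Lk=\nu\Lap^2+a\Lap+b .
\end{gather*}
Incompressibility gives $u=iV'/(2\pi k)$, and the momentum equations read
\begin{align}
2\pi ki\,p&=\nu\Lap u+au+4(2y-1)V-u_t,\label{eq:p1}\\
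p'&=\nu\Lap V+aV-V_t.\label{eq:p2}
\end{align}
Define $p$ by \eqref{eq:p1}. Multiplying by $2\pi ki$, differentiating and using
$a''=-b$, we get
\[
\kappa^2\,(p'-\nu\Lap V-aV+V_t)=\Lk V-\Lap V_t
\]
in distributions. Mode $k$ of \eqref{eq:NS} is therefore equivalent to the
Orr--Sommerfeld system
\begin{equation}\label{eq:OS}
\Lap V_t=\Lk V,\qquad V(0)=V'(0)=0,\quad V(1)=V_c(k),\quad V'(1)=-2\pi ki\,U_c(k).
\end{equation}
At $k=0$ we have $V=0$, we take $p=0$, and what remains is $u_t=\nu u''$ with $u(0)=0$,
$u(1)=U_c(0)$.

Write $\ipL\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and
give $H^1(0,1)$ the inner product $\ip VW=\ipL{V'}{W'}+\kappa^2\ipL VW$. Its norm
measures kinetic energy:
\begin{equation}\label{eq:energy}
\|u\|^2+\|V\|^2=\kappa^{-2}\|V\|_k^2 .
\end{equation}

\section{Controller and main result}\label{sec:main}

\subsection{Feedback laws and stabilization theorem}

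The normal feedback has a shape $\theta$ and a strength $\varepsilon$, called $\theta_1$
and $\varepsilon_1$ in \cite{K26}. Set
\begin{gather*}
g(y)=e^{-\theta(1-y)},\qquad m(V)=V(1)-\varepsilon\int_0^1gV\dd y,\\
\Hk=H^1_0(0,1),\qquad \Hp=\{V\in H^1(0,1):V(0)=0,\ m(V)=0\}.
\end{gather*}
The actuated band is
\[
\mathcal B=\{k\in\mathbb Z/L:|k|<K\},\qquad
K=\max\{8Re,\ \pi^{-1}\sqrt{\omega Re/2}\},
\]
where $\omega$ is the desired rate. Both inputs vanish off the band. On
$\mathcal B\setminus\{0\}$ they are
\begin{equation}\label{eq:law}
V_c(k)=\varepsilon\int_0^1gV\dd y,\qquad U_c(k)=\frac{i}{2\pi k}F_k[V],
\end{equation}
with $F_k$ to be designed so that the loop is equivalent to the target
\begin{equation}\label{eq:target}
\Lap\alpha_t=\nu\Lap^2\alpha-q\Lap\alpha,\qquad \alpha=\alpha'=0\ \text{ at }y=0,1 .
\end{equation}
The mean mode receives $V_c(0)=0$ and $U_c(0)=\int_0^1k_0(1,\eta)u(\eta)\dd\eta$, where
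\begin{equation}\label{eq:k0}
k_0(y,\eta)=-c_0Re\,\eta\,
\frac{I_1\big(\sqrt{c_0Re(y^2-\eta^2)}\big)}{\sqrt{c_0Re(y^2-\eta^2)}}
\end{equation}
and $I_1$ is the modified Bessel function. The state space, with the $L^2$ norm, is
\begin{multline*}
X=\big\{(u,V)\in L^2(\Omega_L)^2:\ u_x+V_y=0;\quad V(k,0)=0\ \ \forall k;\\
m(V(k,\cdot))=0\ \ \forall k\in\mathcal B\setminus\{0\};\quad
V(k,1)=0\ \ \forall k\notin\mathcal B\big\}.
\end{multline*}
As in \cite{K26}, a \emph{solution} is a function in
$C([0,\infty);X)\cap C^1((0,\infty);X)$ whose modes, for $t>0$, satisfy their equations
and wall conditions, with $V(k,\cdot)\in H^3$ for $k\ne0$ and $u(0,\cdot)\in H^2$.

\begin{theorem}[Rapid stabilization of the periodic channel]\label{thm:main}
Let $Re,L,\omega>0$. There are a set $\Theta\subset(0,\infty)$ with no accumulation
point in $(0,\infty)$ and, for each $\theta\in(0,\infty)\setminus\Theta$, a number
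$\bar\varepsilon>0$, such that the following holds for all real $\varepsilon$ with
$0<|\varepsilon|\le\bar\varepsilon$, all $c_0\ge\omega$ and all $q\ge\omega$.
\begin{enumerate}
\item[(i)] For each $k\in\mathcal B\setminus\{0\}$ there are a bounded functional $F_k$
on $\Hp$ and an isomorphism $T_k:\Hp\to\Hk$, with $I-T_k$ Hilbert--Schmidt into $H^1$,
such that
\[
\alpha=T_kV=V-\int_0^1\mathcal K^{(k)}(\cdot,\eta)V(\eta)\dd\eta
\]
maps the loop \eqref{eq:OS}, \eqref{eq:law} onto \eqref{eq:target}. The gain is the wall
slope of the kernel, $F_k=\mathcal K^{(k)}_y(1,\cdot)$, in the sense that
$F_k[V]=(V-T_kV)'(1)$ on the closed-loop domain. Integrals against
$\mathcal K^{(k)}(y,\cdot)$ and $\mathcal K_y^{(k)}(1,\cdot)$ stand for bounded
functionals. The operator identities satisfied by $T_k$ are transcribed, formally, by
the following system for $\mathcal K=\mathcal K^{(k)}$ and a companion kernel
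$\mathcal M$:
\begin{subequations}\label{eq:kpde}
\begin{align}
&\nu\Lap_\eta^2\mathcal M+\Lap_\eta\big((a(\eta)+q)\mathcal M\big)+b\mathcal M
-\nu\Lap_y^2\mathcal K\notag\\
&\qquad+\nu\Lap_\eta\mathcal M(y,1)\,\mathcal K_y(1,\eta)
-\nu\varepsilon\,\partial_\eta\Lap_\eta\mathcal M(y,1)\,g(\eta)\notag\\
&\qquad\qquad=(a(y)+q)\Lap_\eta\delta(y-\eta)+b\,\delta(y-\eta),\label{eq:ka}\\
&\Lap_y\mathcal K=\Lap_\eta\mathcal M,\label{eq:kb}\\
&\mathcal K(0,\eta)=\mathcal K_y(0,\eta)=0,\qquad
\mathcal K(1,\eta)=\varepsilon g(\eta),\label{eq:kc}\\
&\mathcal M=\mathcal M_\eta=0\quad\text{at }\eta=0,1,\label{eq:kd}\\
&\int_0^1\cosh(2\pi k\eta)\Lap_y\mathcal K\dd\eta
=\int_0^1\sinh(2\pi k\eta)\Lap_y\mathcal K\dd\eta=0.\label{eq:ke}
\end{align}
\end{subequations}
\item[(ii)] The gains
\[
\chi(x)=\frac2L\sum_{k\in\mathcal B,\,k>0}\cos2\pi kx,\qquad
\mathcal G(x,\eta)=\frac1L\sum_{k\in\mathcal B\setminus\{0\}}
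e^{2\pi ikx}\frac{i}{2\pi k}\mathcal K_y^{(k)}(1,\eta)
\]
are real, and \eqref{eq:NS} under the feedback
\begin{equation}\label{eq:phys}
\begin{aligned}
V_c(t,x)&=\varepsilon\int_0^L\!\!\int_0^1\chi(x-\xi)\,g(\eta)V(t,\xi,\eta)\dd\eta\dd\xi,\\
U_c(t,x)&=\int_0^L\!\!\int_0^1\Big[\mathcal G(x-\xi,\eta)V(t,\xi,\eta)
+\frac{k_0(1,\eta)}L\,u(t,\xi,\eta)\Big]\dd\eta\dd\xi
\end{aligned}
\end{equation}
generates an analytic semigroup on $X$. Every initial field in $X$ has exactly one
solution. It is real if the data are real, its pressure lies in $L^2(\Omega_L)$ for
$t>0$, and, with $C\ge1$ independent of the data,
\begin{equation}\label{eq:decay}
\|(u,V)(t)\|_{L^2(\Omega_L)}^2\le Ce^{-2\omega t}\|(u,V)(0)\|_{L^2(\Omega_L)}^2,
\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~1]{K26}, which asserts the existence of such
$\theta,\varepsilon,c_0,q$. The system \eqref{eq:kpde} is formal there too, and no step
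of our proof relies on it. The exact identities behind it are \eqref{eq:id1} and
\eqref{eq:id2} in Appendix~\ref{app:kernel}.

\subsection{What the normal input has to achieve}

Fix $k\ne0$. For $z\in\mathbb C$ let
\[
\N_z=\{V\in C^\infty[0,1]:\ \Lk V=z\Lap V,\ V(0)=V'(0)=0\}.
\]
This space is two-dimensional. It has the basis $f_1(z),f_2(z)$ with initial data
$(f'',f''')(0)=(1,0)$ and $(0,1)$, and both are entire functions of $z$ with values in
$C[0,1]$.

\begin{definition}[Controllable pair]
The pair $(\varepsilon,\theta)$ is \emph{controllable} at wavenumber $k$ if there is no
$z\in\mathbb C$ for which $m$ vanishes on all of $\N_z$.
\end{definition}

This is the Hautus condition: with the normal loop closed and the tangential input free,
the motions $e^{zt}V$ form a line for each $z$. It is all we ask of the pre-feedback.

\begin{theorem}[Small pre-feedback gives controllability]\label{thm:generic}
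Fix $k\ne0$ and $Re>0$. There is a set $\Theta_k\subset(0,\infty)$ with no accumulation
point in $(0,\infty)$ such that, for each $\theta\in(0,\infty)\setminus\Theta_k$, the
pair $(\varepsilon,\theta)$ is controllable for all sufficiently small
$\varepsilon\ne0$.
\end{theorem}

Section~\ref{sec:pre} finds one controllable pair. Section~\ref{sec:fred} builds the
transformation and deduces Theorem~\ref{thm:generic}, and Section~\ref{sec:phys} proves
Theorem~\ref{thm:main}. Two routine lemmas are proved in Appendix~\ref{app}.

\section{Controllability by one static pre-feedback}\label{sec:pre}

In this section and the next, $k\ne0$, $Re>0$ and $q\in\mathbb R$ are fixed, and
constants $C$ depend only on them. The parameters range over
\[
\mathcal P=\{(\varepsilon,\theta)\in\mathbb C^2:|\varepsilon|<1,\ \Re\theta>0\}.
\]

\subsection{Plant with free tangential input}

Let $\ell(y)=\sinh\kappa y/\sinh\kappa$. Since $|g|\le1$ and $0\le\ell(y)\le y$,
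\begin{equation}\label{eq:m}
|m(V)|\le2\|V\|_\infty,\qquad |m(\ell)|\ge\tfrac12\qquad\text{on }\mathcal P .
\end{equation}
The map $\Lap:\Hk\to H^{-1}$ is an isomorphism; $\Lap^{-1}$ denotes its inverse. Put
$\Pi=\Lap^{-1}\Lap:H^1\to\Hk$, so that $\Pi V=V-V(1)\ell$ when $V(0)=0$. Then
$\Pi:\Hp\to\Hk$ is an isomorphism, with inverse $W\mapsto W-m(W)\ell/m(\ell)$. Hence
$\Lap:\Hp\to H^{-1}$ is an isomorphism too, and we may define an operator $A$ in $\Hp$
by
\[
\D(A)=\{V\in H^3\cap\Hp:V'(0)=0\},\qquad \Lap(AV)=\Lk V .
\]
Only three wall conditions are imposed. The slope $V'(1)$, which is the tangential
input, is left free.

\begin{lemma}[Plant operator]\label{lem:A}\leavevmode
\begin{enumerate}
\item[(i)] $A$ is closed, and its graph norm is equivalent to the $H^3$ norm.
\item[(ii)] $\D_0=\{V\in\D(A):V'(1)=0\}$ is dense in $\Hp$, and $\D_0\ne\D(A)$.
\item[(iii)] $\ker(z-A)=\N_z\cap\ker m$. If $m$ does not vanish on all of $\N_z$, this
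kernel is a line and $z-A$ is onto.
\end{enumerate}
\end{lemma}

\subsection{Stokes basis and shooting solutions}

\begin{lemma}[Stokes basis]\label{lem:S}
The operator $S=\nu\Lap^{-1}\Lap^2$ with domain $H^3\cap H^2_0$ is self-adjoint in
$\Hk$. It has an orthonormal basis of real eigenfunctions $e_n$, $n\ge1$, with distinct
eigenvalues $\lambda_n=-\nu(\sigma_n^2+\kappa^2)$, and
\[
\sigma_n\ge n\pi,\qquad \|e_n\|_\infty\le C/n,\qquad \|e_n'\|_\infty\le C .
\]
\end{lemma}

The target \eqref{eq:target} is $\alpha_t=(S-q)\alpha$, with eigenvalues
$\mu_n=\lambda_n-q$. The Stokes equation $\Lap(\partial_y^2+\sigma_n^2)f=0$ with
$f(0)=f'(0)=0$ is solved by $e_n$ and by
\[
\ell_n(y)=\ell(y)-\frac{\kappa}{\sinh\kappa}\,\frac{\sin\sigma_ny}{\sigma_n}.
\]
These two solutions are independent, because $e_n(1)=0<\ell_n(1)$. Let $\varphi_n$ and
$\rho_n$ solve $\Lk V=\mu_n\Lap V$ with the same four initial data at $y=0$ as $e_n$ and
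$\ell_n$, respectively. They form a basis of $\N_{\mu_n}$ and do not depend on
$(\varepsilon,\theta)$.

\begin{lemma}[Shooting estimate]\label{lem:shoot}
$\|\varphi_n-e_n\|_{C^1}+\|\rho_n-\ell_n\|_{C^1}\le C/n$.
\end{lemma}

\begin{proof}
Let $(V,f)$ be $(\varphi_n,e_n)$ or $(\rho_n,\ell_n)$, and write $\sigma=\sigma_n$. The
equation for $V$ is
\[
\Lap(\partial_y^2+\sigma^2)V=rV''+r_0V,\qquad
r=-\frac{a+q}\nu,\quad r_0=\frac{\kappa^2(a+q)-b}\nu ,
\]
and the polynomials $r,r_0$ do not depend on $n$. The function
\[
E(y)=\frac1{\sigma^2+\kappa^2}\Big(\frac{\sinh\kappa y}\kappa-\frac{\sin\sigma y}\sigma\Big)
\]
solves the Stokes equation with $E(0)=E'(0)=E''(0)=0$ and $E'''(0)=1$, and
$\|E\|_{C^2}\le C/n$. Variation of constants gives, for $j=0,1$,
\begin{align*}
(V-f)^{(j)}(y)&=\int_0^yE^{(j)}(y-s)\,(rV''+r_0V)(s)\dd s\\
&=\int_0^y\Big[E^{(j)}(y-s)r_0(s)V(s)-\partial_s\big(E^{(j)}(y-s)r(s)\big)V'(s)\Big]\dd s .
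\end{align*}
There are no boundary terms, since $E^{(j)}(0)=0$ and $V'(0)=0$. Thus
$\|V-f\|_{C^1}\le(C/n)\|V\|_{C^1}$. As $\|f\|_{C^1}\le C$, the claim follows by
absorption for large $n$, and for the remaining $n$ by enlarging $C$.
\end{proof}

\subsection{One controllable pair}

\begin{proposition}[Existence of a controllable pair]\label{prop:one}
Some pair $(\varepsilon_*,\theta_*)\in(0,1)\times(0,\infty)$ is controllable.
\end{proposition}

\begin{proof}
The entire function
\[
\Phi(z)=f_1(z)(1)\,f_2(z)-f_2(z)(1)\,f_1(z)\in\N_z
\]
satisfies $\Phi(z)(1)=0$. Its zero set $Z$ consists of those $z$ for which every element
of $\N_z$ vanishes at $y=1$. By Lemma~\ref{lem:shoot}, $\rho_n(1)\to1$, so some
$z_0=\mu_n$ lies outside $Z$. Hence $Z$ is countable.

For continuous $f\ne0$, the entire function $\theta\mapsto\int_0^1gf$ has countably many
zeros: its derivatives at $0$ are the moments $\int_0^1(y-1)^jf$, which cannot all
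vanish. We can therefore fix $\theta=\theta_*>0$ with
\[
\int_0^1g\,\Phi(z_0)\ne0,\qquad \int_0^1g\,f_1(z)\ne0\quad\text{for all }z\in Z .
\]
Then $d(z)=\int_0^1g\,\Phi(z)$ is entire, is independent of $\varepsilon$, and has
countably many zeros.

Suppose $\varepsilon\ne0$ and $m=0$ on $\N_z$. From $m(\Phi(z))=-\varepsilon d(z)$ we get
$d(z)=0$. Also $z\notin Z$, since otherwise $m(f_1(z))=-\varepsilon\int_0^1gf_1(z)\ne0$.
So $\N_z$ contains a $V$ with $V(1)\ne0$, and for this $V$ the equation
$V(1)=\varepsilon\int_0^1gV$ has at most one solution $\varepsilon$. Each zero of $d$
thus rules out at most one nonzero $\varepsilon$, and some $\varepsilon_*\in(0,1)$
remains.
\end{proof}

\section{Fredholm transformation and closed-loop stability}\label{sec:fred}

\subsection{Transformation and its invertibility}

The columns of the inverse transformation are
\begin{equation}\label{eq:psi}
\psi_n=\frac{m(\rho_n)\,\varphi_n-m(\varphi_n)\,\rho_n}{m(\ell)} .
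\end{equation}
They lie in $\N_{\mu_n}\cap\ker m$, so $A\psi_n=\mu_n\psi_n$. Moreover $\psi_n=0$ if and
only if $m$ vanishes on all of $\N_{\mu_n}$.

\begin{proposition}[Closeness to the Stokes basis]\label{prop:R}
Uniformly on $\mathcal P$,
\begin{equation}\label{eq:close}
\|\psi_n-e_n\|_{C^1}\le C/n .
\end{equation}
The rule $Re_n=\psi_n$ defines a Fredholm operator $R:\Hk\to\Hp$ of index zero, and
$\Pi R=I+Q(\varepsilon,\theta)$ with $Q$ Hilbert--Schmidt and holomorphic on
$\mathcal P$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:S} and~\ref{lem:shoot}, $\varphi_n$ and $\rho_n$ are bounded in
$C^1$, and $\|\varphi_n\|_\infty+\|\rho_n-\ell\|_\infty\le C/n$. So \eqref{eq:close}
follows from \eqref{eq:m} and
\[
\psi_n-e_n=(\varphi_n-e_n)+\frac{m(\rho_n-\ell)\,\varphi_n-m(\varphi_n)\,\rho_n}{m(\ell)} .
\]
The series $\sum_n\ip\cdot{e_n}(\psi_n-e_n)$ therefore converges in the Hilbert--Schmidt
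norm of maps $\Hk\to H^1$, uniformly on $\mathcal P$, and its terms are holomorphic. Its
sum is $R-I$, and $Q=\Pi(R-I)$. The range of $R$ lies in the closed subspace $\Hp$, on
which $\Pi$ is an isomorphism, so $R$ has the index of $I+Q$, which is zero.
\end{proof}

\begin{theorem}[Controllability gives invertibility]\label{thm:inv}
If $(\varepsilon,\theta)\in\mathcal P$ is controllable, then $R:\Hk\to\Hp$ is an
isomorphism.
\end{theorem}

\begin{proof}
All $\psi_n$ are nonzero, and by Lemma~\ref{lem:A}(iii) every $z-A$ is onto with a
one-dimensional kernel. For $z\notin\{\mu_n\}$ and $h=\sum h_ne_n\in\Hk$ put
\[
W_zh=R\,(z-S+q)^{-1}h=\sum_n\frac{h_n}{z-\mu_n}\,\psi_n .
\]
Since $A$ is closed, passing to the limit from finite sums gives $W_zh\in\D(A)$ and
\begin{equation}\label{eq:W}
(z-A)W_zh=Rh .
\end{equation}
Let $M$ be the range of $R$, and suppose $R$ is not invertible. The index being zero,
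$\Hp/M$ has finite positive dimension, and $Rh=0$ for some $h$ with a coordinate
$h_j\ne0$.

\emph{Step 1: $M$ contains a kernel.} As $z\to\mu_j$ we have
$(z-\mu_j)W_zh\to h_j\psi_j\ne0$. Fix $z\notin\{\mu_n\}$ with $W_zh\ne0$. By
\eqref{eq:W} this vector spans $\ker(z-A)$, so $\ker(z-A)\subset M$. It follows that
\begin{equation}\label{eq:inv}
U\in\D(A),\quad (z-A)U\in M\quad\Longrightarrow\quad U\in M .
\end{equation}
Indeed, if $(z-A)U=R\tilde h$, then $U-W_z\tilde h\in\ker(z-A)$ by \eqref{eq:W}.

\emph{Step 2: a matrix without eigenvalues.} Write $[U]$ for the class of $U$ in
$\Hp/M$. By \eqref{eq:inv} and the surjectivity of $z-A$, the rule
\[
G\,[(z-A)U]=[U],\qquad U\in\D(A),
\]
defines a linear map $G$ on $\Hp/M$. It is onto, because $\D(A)$ is dense and $M$ is
closed of finite codimension. For $\tau\ne0$,
\[
(G-\tau)\,[(z-A)U]=-\tau\,[(z-\tau^{-1}-A)U],
\]
so $G-\tau$ is onto as well. Thus $G$ acts on a complex space of finite positive
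dimension and has no eigenvalue, a contradiction.
\end{proof}

\subsection{Closed loop at one wavenumber}

When $R$ is invertible, define
\begin{equation}\label{eq:F}
T=R^{-1},\qquad F[V]=\sum_n\ip{TV}{e_n}\,\psi_n'(1).
\end{equation}
The functional $F$ is bounded on $\Hp$, because $e_n'(1)=0$ and \eqref{eq:close} give
$|\psi_n'(1)|\le C/n$. Let $A_F$ be the restriction of $A$ to
$\{V\in\D(A):V'(1)=F[V]\}$. It is the operator of the loop \eqref{eq:OS},
\eqref{eq:law} with $F_k=F$.

\begin{theorem}[Closed loop is the shifted Stokes system]\label{thm:cl}
Let $(\varepsilon,\theta)\in\mathcal P$ and suppose $R$ is invertible. Then:
\begin{enumerate}
\item[(i)] $A_F=T^{-1}(S-q)T$, with equality of domains. Consequently $A_F$ generates an
analytic semigroup, and $\|e^{tA_F}\|\le\|T\|\,\|T^{-1}\|\,e^{-qt}$.
\item[(ii)] The pair $(\varepsilon,\theta)$ is controllable.
\end{enumerate}
\end{theorem}

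\begin{proof}
Put $B=T^{-1}(S-q)T$. The span of the $\psi_n$ is a core for $B$, and on it $B$ agrees
with $A_F$, since $F[\psi_n]=\psi_n'(1)$. By Lemma~\ref{lem:A}(i), $A_F$ is closed. Hence
$B\subset A_F\subset A$.

As $\psi_1\ne0$, the functional $m$ is nonzero on $\N_{\mu_1}$, and by continuity on
$\N_z$ for some nearby $z\notin\{\mu_n\}$. For this $z$ the operator $z-B$ is onto, so
$\D(A)=\D(B)+\ker(z-A)$, and that kernel is a line. Thus $\D(B)$ has codimension at most
one in $\D(A)$.

(i) It remains to exclude $\D(A_F)=\D(A)$. In that case $F$ would vanish on the dense
set $\D_0$, hence everywhere, and then $\D(A)=\D_0$, against Lemma~\ref{lem:A}(ii). So
$A_F=B$. The semigroup statements follow because $S$ is self-adjoint and negative.

(ii) For every $z\notin\{\mu_n\}$, $\ker(z-A)$ meets $\D(B)$ only in $0$. It thus has
dimension at most one, and $m$ is nonzero on $\N_z$ by Lemma~\ref{lem:A}(iii). For
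$z=\mu_n$ the same conclusion follows from $\psi_n\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

We use the analytic Fredholm theorem \cite[Theorem~VI.14]{RS80}: if $Q(\zeta)$ is a
holomorphic family of compact operators on a connected open set $D\subset\mathbb C$, and
$I+Q(\zeta)$ is invertible at one point, then it is invertible off a set with no
accumulation point in $D$.

Take $q=0$. By Proposition~\ref{prop:one} and Theorem~\ref{thm:inv},
$I+Q(\varepsilon_*,\theta_*)$ is invertible. Varying $\theta$ in the right half-plane,
we find that $I+Q(\varepsilon_*,\theta)$ is invertible for all $\theta>0$ outside a set
$\Theta_k$ of the required kind. Fix such a $\theta$ and vary $\varepsilon$ in the unit
disk. The exceptional values do not accumulate at $0$, so $R$ is invertible for all
small $\varepsilon\ne0$. These pairs are controllable by Theorem~\ref{thm:cl}(ii).\qed

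\begin{remark}[The gain is that of \cite{K26}]
At parameters $(\varepsilon,\theta,q)$ admitted by both constructions, the closed-loop
eigenvectors of \cite{K26} lie on the lines $\N_{\mu_n}\cap\ker m$, so they are multiples
of our $\psi_n$. The total tangential feedback of \cite{K26} is bounded and sends each of
them to its slope at $y=1$. It therefore equals $F$. In particular the three further
design parameters $c,\theta_2,\varepsilon_2$ used there cancel from the controller.
\end{remark}

\section{Return to the physical variables}\label{sec:phys}

\begin{lemma}[Mean mode]\label{lem:mean}
For $c_0>0$, the operator $A_0=\nu\partial_y^2$ on
$\{u\in H^2:u(0)=0,\ u(1)=\int_0^1k_0(1,\eta)u(\eta)\dd\eta\}$ generates an analytic
semigroup on $L^2(0,1)$ with $\|e^{tA_0}\|\le C_0e^{-c_0t}$.
\end{lemma}

\begin{proof}
This is classical backstepping \cite[Ch.~4]{KS08}. The kernel \eqref{eq:k0} is smooth
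and satisfies $\nu(k_{0,yy}-k_{0,\eta\eta})=c_0k_0$, $k_0(y,0)=0$ and
$k_0(y,y)=-c_0y/(2\nu)$. The Volterra map $T_0u=u-\int_0^yk_0(y,\eta)u(\eta)\dd\eta$ is
an isomorphism of $L^2$ and of $H^2$, so it maps $\D(A_0)$ onto $H^2\cap H^1_0$. Two
integrations by parts give $T_0A_0u=(\nu\partial_y^2-c_0)T_0u$. Thus $A_0$ is similar to
a self-adjoint operator bounded above by $-c_0$.
\end{proof}

\begin{lemma}[Modes off the band]\label{lem:high}
For $|k|\ge K$ let $A_k=\Lap^{-1}\Lk$ in $\Hk$, with domain $H^3\cap H_0^2$.
\begin{enumerate}
\item[(i)] The orthogonal sum of these $A_k$ generates an analytic semigroup, and
$\|e^{tA_k}\|\le e^{-\nu\kappa^2t/2}\le e^{-\omega t}$.
\item[(ii)] If $V_t=A_kV$ and $w_k=(u,V)$, the pressure \eqref{eq:p1} satisfies
$\|p\|\le C\kappa\,(\|w_k\|+\|\partial_tw_k\|)$, with $C$ depending only on $Re$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As in the proof of Lemma~\ref{lem:S}, $-A_k$ is the operator in $\Hk$ of the form
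$\mathfrak t[V,W]=\nu\ipL{\Lap V}{\Lap W}+\ipL{a\Lap V+bV}W$ on $H^2_0$. Let
$s_1=\pi^2+\kappa^2$. By \eqref{eq:sine}, $\|\Lap V\|\ge s_1\|V\|$ and
$\|\Lap V\|^2\ge s_1\|V\|_k^2$. Since $|a|\le\kappa$, $|b|=8\kappa$, $s_1>8$ and
$\nu\kappa\ge16\pi$,
\[
|\ipL{a\Lap V+bV}V|\le\Big(\frac\kappa{s_1}+\frac{8\kappa}{s_1^2}\Big)\|\Lap V\|^2
\le\frac2\kappa\|\Lap V\|^2\le\frac\nu2\|\Lap V\|^2 .
\]
So $\mathfrak t$ is closed, and
\begin{equation}\label{eq:form}
|\Im\mathfrak t[V,V]|\le\Re\mathfrak t[V,V],\qquad
\Re\mathfrak t[V,V]\ge\frac\nu2\|\Lap V\|^2\ge\frac{\nu\kappa^2}2\|V\|_k^2 .
\end{equation}
A densely defined closed form obeying the first inequality has an $m$-sectorial operator
with vertex $0$ and half-angle $\pi/4$, and the negative of such an operator generates
an analytic semigroup \cite[Theorems VI.2.1 and IX.1.24]{Kato}. The sector is the same
for all $k$, so the orthogonal sum is $m$-sectorial too. The second inequality gives the
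decay, and $\nu\kappa^2/2\ge\omega$ by the choice of $K$.

(ii) Let $N=\|w_k\|+\|\partial_tw_k\|$, and recall $\kappa\ge16\pi Re$. By
\eqref{eq:form} and \eqref{eq:energy},
$\frac\nu2\|\Lap V\|^2\le|\ip{V_t}V|\le\kappa^2N^2$. Hence \eqref{eq:p2} gives
$\|p'\|\le C\kappa N$. Fix $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$ and
$\int\zeta=1$. Testing \eqref{eq:p1} against $\zeta$ and moving $\Lap$ onto $\zeta$
gives $\kappa|\int p\zeta|\le C\kappa^2N$. Finally $\|p\|\le|\int p\zeta|+\|p'\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Parameters.} Let $\Theta$ be the union of the finitely many sets $\Theta_k$,
$k\in\mathcal B\setminus\{0\}$. For $\theta\notin\Theta$, Theorem~\ref{thm:generic}
gives $\bar\varepsilon\in(0,1)$ such that $(\varepsilon,\theta)$ is controllable at all
these $k$ whenever $0<|\varepsilon|\le\bar\varepsilon$. Controllability does not involve
$q$. So for every $q\ge\omega$, Theorems~\ref{thm:inv} and~\ref{thm:cl} provide $T_k$
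and $F_k$ through \eqref{eq:F}. On $\Hp$,
\[
I-T_k=(I-\Pi)+QT_k ,
\]
which is Hilbert--Schmidt because $I-\Pi$ has rank at most one there.
Appendix~\ref{app:kernel} writes the similarity in kernels. This proves (i).

\emph{Semigroup and decay.} By Parseval and \eqref{eq:energy}, $X$ is the orthogonal sum
of $L^2(0,1)$ at $k=0$, of $\Hp$ on the rest of the band, and of $\Hk$ off it. The norm
of each summand is multiplied by a constant, which affects no operator norm. The Fourier
modes of \eqref{eq:phys} are the modal laws of Section~\ref{sec:main}. The closed-loop
operator is therefore the orthogonal sum of $A_0$, of finitely many operators $A_F$, and
of the operator in Lemma~\ref{lem:high}(i). Each generates an analytic semigroup that
decays at least at rate $\omega$. Hence so does their sum, which gives existence,
uniqueness and \eqref{eq:decay}.

\emph{Reality.} Replacing $k$ by $-k$ conjugates the coefficients of $\Lk$ and leaves
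the real objects $e_n,\ell_n,\mu_n,m$ unchanged. It thus conjugates $\psi_n$, and
$F_{-k}[\overline V]=\overline{F_k[V]}$. So $\mathcal G$ is real, and the conjugate of a
solution is a solution. By uniqueness, real data give real solutions.

\emph{Pressure.} Let $w=(u,V)$ be a solution and $t>0$. By Section~\ref{sec:model},
\eqref{eq:p1} defines for each $k\ne0$ a pressure $p_k\in L^2(0,1)$ with which mode $k$
of \eqref{eq:NS} holds. Off the band, both $w_k$ and $\partial_tw_k$ evolve from time
$t/2$ under the semigroup of $A_k$. Lemma~\ref{lem:high} gives
\[
\|p_k(t)\|\le C\kappa e^{-\nu\kappa^2t/4}\big(\|w_k(t/2)\|+\|\partial_tw_k(t/2)\|\big).
\]
The prefactor is bounded in $k$, and the bracket is square-summable because $w(t/2)$ and
$w_t(t/2)$ belong to $X$. Hence $p(\cdot,t)\in L^2(\Omega_L)$.
\end{proof}

\section{Conclusions}

The stabilization theorem of \cite{K26} rests on two facts about the channel. At high
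target frequencies the Orr--Sommerfeld initial value problem is a small Volterra
perturbation of the Stokes one, and a generic normal feedback yields the Hautus
condition for the tangential input. The first fact makes the column map Fredholm, and
the second makes it invertible.

The auxiliary results of \cite{K26} on two-input approximate controllability and on the
simple spectrum and Riesz basis of the pre-compensated plant are neither used nor
reproved here. Like the original argument, ours does not locate the exceptional
parameters or bound the overshoot $C$ in terms of $Re$, and it concerns the linearized
flow with initial fields in $X$.

\appendix
\section{Proofs of supporting results}\label{app}

\subsection{Plant operator and Stokes basis}

We use one elementary fact. If $V\in H^1$ and $V''''\in H^{-1}$, then $V\in H^3$ and
\begin{equation}\label{eq:reg}
\|V\|_{H^3}\le C\big(\|V''''\|_{H^{-1}}+\|V\|_{H^1}\big).
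\end{equation}
To see this, write $V''''=h'$ with $\|h\|\le C\|V''''\|_{H^{-1}}$. Then $V$ differs from
a threefold primitive of $h$ by a cubic, and all norms on cubics are equivalent.

\begin{proof}[Proof of Lemma \ref{lem:A}]
(i) The maps $\Lk:H^3\to H^{-1}$ and $\Lk-\nu\partial_y^4:H^1\to H^{-1}$ are bounded.
With \eqref{eq:reg}, this gives the equivalence of norms. Since $\D(A)$ is closed in
$H^3$, $A$ is closed.

(ii) The primitives $\int_0^yh$ with $h\in C_c^\infty(0,1)$ are dense in
$\{V\in H^1:V(0)=0\}$. On that space $m$ is continuous and nonzero, so one such primitive
$V_0$ has $m(V_0)=1$. The bounded projection $V\mapsto V-m(V)V_0$ onto $\Hp$ sends all
these primitives into $\D_0$, and it sends $y^2$ into $\D(A)\setminus\D_0$.

(iii) Solutions of $\Lk V=z\Lap V$ are smooth, which identifies the kernel. Given
$f\in\Hp$, put $U_0=-\nu^{-1}\int_0^y(y-s)f(s)\dd s\in H^3$. Then $-\nu U_0''''=f''$, so
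$h=\Lap f-(z\Lap-\Lk)U_0$ lies in $L^2$. Let $U_1\in H^4$ solve $(z\Lap-\Lk)U_1=h$ with
zero initial data at $y=0$. If $m$ is nonzero on $\N_z$, choose $U_2\in\N_z$ so that
$U=U_0+U_1+U_2$ has $m(U)=0$. Then $U\in\D(A)$ and $\Lap(z-A)U=\Lap f$. Since $\Lap$ is
injective on $\Hp$, $(z-A)U=f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:S}]
The form $\nu\ipL{\Lap V}{\Lap W}$ on $H_0^2$ is positive and closed in $\Hk$, and its
domain is dense and compactly embedded. For $V\in H^2_0$ and $f\in\Hk$, it equals
$-\ip fW$ for all $W\in H_0^2$ exactly when $\nu\Lap^2V=\Lap f$ in distributions. By
\eqref{eq:reg}, such an $f$ exists exactly when $V\in H^3$. So the operator of the form
is $-S$, and $S$ is self-adjoint with compact resolvent. List its eigenvalues in
decreasing order, with multiplicity.

If $V\in H^2_0$ has coefficients $v_j$ in the basis $\sqrt2\sin j\pi y$, and
$s_j=j^2\pi^2+\kappa^2$, then
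\begin{equation}\label{eq:sine}
\|V\|^2=\sum|v_j|^2,\qquad \|V\|_k^2=\sum s_j|v_j|^2,\qquad
\|\Lap V\|^2=\sum s_j^2|v_j|^2 .
\end{equation}
The span of the first $n$ eigenfunctions contains a nonzero $V$ with
$v_1=\dots=v_{n-1}=0$. Hence $-\lambda_n\ge\nu s_n$, that is, $\sigma_n\ge n\pi$.

An eigenfunction solves $\Lap(\partial_y^2+\sigma^2)e=0$, and its even and odd parts in
$x=y-\frac12$ lie in the same eigenspace. An even or odd solution that vanishes at the
walls is a multiple of, respectively,
\[
f_+=\cos\sigma x-\cos\tfrac\sigma2\,\frac{\cosh\kappa x}{\cosh(\kappa/2)},\qquad
f_-=\sin\sigma x-\sin\tfrac\sigma2\,\frac{\sinh\kappa x}{\sinh(\kappa/2)} .
\]
Their slopes vanish at the walls when, respectively,
\[
\sigma\sin\tfrac\sigma2+\kappa\tanh\tfrac\kappa2\,\cos\tfrac\sigma2=0,\qquad
-\kappa\coth\tfrac\kappa2\,\sin\tfrac\sigma2+\sigma\cos\tfrac\sigma2=0 .
\]
As a linear system for $(\sin\frac\sigma2,\cos\frac\sigma2)$, this pair has determinant
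$\sigma^2+\kappa^2\ne0$, so the two conditions never hold together. Each eigenvalue is
therefore simple, and we take $e_n=f_\pm/\|f_\pm\|_k$. The bounds follow from
$|f_\pm|\le2$, $|f_\pm'|\le\sigma+C$ and $\|f_\pm\|_k=\sigma/\sqrt2+O(1)$.
\end{proof}

\subsection{Kernel form of the transformation}\label{app:kernel}

Assume $R$ is invertible, and put $\mathbb K_0=I-(I+Q)^{-1}$ on $\Hk$. Define bounded
operators on $H^1$ and on $H^{-1}$ by
\[
\mathbb KV=\varepsilon\,\ell\int_0^1gV\dd y+\mathbb K_0\Pi V,\qquad
\mathbb M=\Lap\,\mathbb K_0\Lap^{-1}.
\]
On $\Hp$ we have $I-\mathbb K=(I+Q)^{-1}\Pi=T$. The kernel $\mathcal K(y,\cdot)$ is the
bounded functional $V\mapsto(\mathbb KV)(y)$, and $\mathcal M$ is the distribution
kernel of $\mathbb M$. By construction, for all $V\in H^1$,
\begin{equation}\label{eq:id1}
\Lap\mathbb KV=\mathbb M\Lap V,\qquad(\mathbb KV)(0)=0,\qquad
(\mathbb KV)(1)=\varepsilon\int_0^1gV\dd y .
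\end{equation}
Now let $V\in\D(A_F)$. Theorem~\ref{thm:cl} gives $TV\in H^3\cap H^2_0$ and
$TA_FV=(S-q)TV$. Applying $\Lap$ to the latter yields
$(I-\mathbb M)(\Lk+q\Lap)V=\nu\Lap^2(V-\mathbb KV)$. Therefore
\begin{equation}\label{eq:id2}
\begin{gathered}
(\mathbb KV)'(0)=0,\qquad(\mathbb KV)'(1)=V'(1)=F[V],\\
\mathbb M(\Lk+q\Lap)V-\nu\Lap^2\mathbb KV=(a+q)\Lap V+bV .
\end{gathered}
\end{equation}

The identities \eqref{eq:id1} and \eqref{eq:id2} are exact. Their transcription into
\eqref{eq:kpde} treats the kernels as smooth, and is formal in that respect. The traces
give \eqref{eq:kc} and $\mathcal K_y(1,\cdot)=F$. Integrating
$\Lap\mathbb KV=\mathbb M\Lap V$ by parts in $\eta$, with the wall data of $V$
arbitrary, gives \eqref{eq:kb} and \eqref{eq:kd}. Taking $V=\cosh2\pi k\eta$ and
$V=\sinh2\pi k\eta$ in the same identity gives \eqref{eq:ke}. Finally, integrating the
last line of \eqref{eq:id2} by parts leaves the boundary terms
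\[
\nu\Lap_\eta\mathcal M(y,1)\,V'(1)-\nu\,\partial_\eta\Lap_\eta\mathcal M(y,1)\,V(1).
\]
Substituting the two feedback laws for $V'(1)$ and $V(1)$ gives \eqref{eq:ka}.

\end{document}
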